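# Depth vs width by counting dimensions: a short proof for compositional functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poggio, Anselmi and Rosasco asserted that matching a binary tree network with $d$ inputs and $r$ units per node takes $r^{d-1}/(d-1)^{(d-1)/2}$ units in a single hidden layer, so that the VC-dimension passes from polynomial to exponential in $d$. The assertion can only hold in the worst case over compositional targets. We give a short elementary proof of it in that sense, with $r^{d-1}$ in place of the stated bound. The target is explicit and is computed exactly by the deep network. The accuracy is of order $1/r$, and the shallow network may have arbitrary weights and arbitrary continuous nonlinearities. The proof compares the ranks of two matrices.

## 1 Introduction

The main result of [1], Theorem 5 there, compares deep and shallow networks on Lipschitz functions composed along a binary tree. Its first part is a lower bound on the size of the shallow network. Its second part converts sizes into VC bounds. This note proves both. The lower bound is where the difficulty lies, and the only outside result it uses is Bertrand's postulate.

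## 2 Summary of argument

The quantifier needs attention first. The lower bound is false for some compositional functions: $\max(x_1,0)$ is compositional and needs one unit. The sketch in [1] does not detect this, because it infers a necessary number of units from an upper bound on the approximation error. The statement to prove is that, for each $d$ and $r$, *some* function satisfying the hypotheses forces the stated size. There are three steps.

- At the cost of doubling an error $\epsilon$, each unit of a shallow network can be replaced by a polynomial of degree $O(1/\epsilon)$ in the same linear form.
- For a sum $g$ of $N$ such polynomials, every matrix $[g(x-y)]$ has rank $O(N/\epsilon)$.
- A tree with $r$ units per node computes a function $f$ whose matrix $[f(x-y)]$ has rank of order $r^d$, and keeps such a rank when its entries move by a small multiple of $1/r$.

Hence $Nr\gtrsim r^d$. Section 5 contains the whole proof. The appendices give refinements that it does not need.

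## 3 Previous work

The review [2, Section 4.2] points out that a separation requires a hard compositional example. Maiorov [3] obtained the exponent $d-1$ for a full Sobolev ball by counting sign patterns (see also [4]), but that argument does not supply a compositional target.

The shortest earlier route we know to this exponent with a compositional target goes through Konovalov, Leviatan and Maiorov [5]. Using orthogonal expansions on the ball, they showed that about $n^{d-1}$ ridge functions approximate a radial function essentially no better than polynomials of degree $n$. Separations for radial functions with this exponent appear in [6, 7], and the comparison theorem is still quoted as a tool in [8]. The proof below replaces that theory with one positive kernel and a rank count.

Daniely's separation [9] has a short proof based on spherical harmonics, but it bounds the weights and gives a smaller exponent. Eldan and Shamir [10] allow arbitrary weights on an unbounded domain. Safran [11] allows them for rectifiers on a domain of exponential radius.

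The closest work in method is the preprint [12]. It uses a linear test that sends every ridge function to a matrix of rank at most one, together with tensor products over blocks of variables. We know it only from its description of that test, and claim no priority over it for the use of rank or for Appendix B.

Our ingredients are classical. The kernel is Jackson's, and lifting from the ball to a sphere in order to smooth goes back to Newman and Shapiro [13]. Dimension arguments against nearly orthogonal families appear in Barron [14]. Hadamard matrices are a standard obstacle to depth two [15], and the quadratic residue matrix is Paley's [16].

## 4 Network components

Let $B$ be the closed unit ball of $\mathbb R^d$ and $\|\cdot\|$ the maximum norm on $B$. The unit ball $W$ of $W^1_\infty(B)$ consists of the functions bounded by $1$ whose first partial derivatives are bounded by $1$. The latter condition is equivalent to

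$$|f(x)-f(y)|\le \sum_j|x_j-y_j|. \tag{1}$$

**Units.** A *ramp* is a function $c\,|\langle w,x\rangle+b|_+$, where $|t|_+=\max(t,0)$. A *ridge unit* is a function $\phi(\langle w,x\rangle)$ with $\phi$ continuous and $w$ a unit vector. Every ramp is a ridge unit.

**Shallow networks.** $\mathcal R_N$ denotes the set of sums of $N$ ridge units, each with its own $\phi$ and $w$.

**Deep networks.** For $d=2^l$, the deep network is the complete binary tree with leaves $x_1,\dots,x_d$. Each of its $d-1$ nodes applies a sum of at most $r$ ramps to its two inputs.

The VC-dimension of an architecture is that of the classifiers obtained by varying its parameters and thresholding its output at zero.

## 5 Why one hidden layer is expensive

### 5.1 Ridge units can be replaced by polynomials

**Lemma 1.** *Let $d\ge2$ and $0<\epsilon\le1$. There are an integer $n$ with $n+1\le 40^d/\epsilon$ and a linear map $T$ from $C(B)$ to the polynomials of degree at most $n$ such that*

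(a) $\|Tg\|\le\|g\|$;

(b) *$T$ maps a ridge unit with direction $w$ to a polynomial in $\langle w,x\rangle$;*

(c) *$\|Tf-f\|\le\epsilon$ whenever $f$ satisfies (1).*

*Proof.* Let $S$ be the unit sphere of $\mathbb R^{d+2}$ with its uniform measure. For $u\in S$, let $u'\in B$ consist of the first $d$ coordinates of $u$. Put

$$q=d+1,\qquad m=\lceil 5\sqrt d\,4^q/\epsilon\rceil,\qquad J(\theta)=\frac{\sin(m\theta/2)}{m\sin(\theta/2)} .$$

Since $m^2J(\theta)^2=\sum_{|j|<m}(m-|j|)\cos j\theta$, the function $J(\theta)^{2q}$ is a polynomial in $\cos\theta$ of degree $n=q(m-1)$. This $n$ satisfies $n+1\le40^d/\epsilon$. Let $\kappa$ be that polynomial, scaled so that $\int_S\kappa(\langle v,u\rangle)\,du=1$ for $v\in S$. Define

$$\Phi_g(v)=\int_S\kappa(\langle v,u\rangle)\,g(u')\,du,\qquad Tg(x)=\Phi_g\big(x,\sqrt{1-|x|^2},0\big).$$

The function $\Phi_g$ is a polynomial of degree at most $n$, and it is even in coordinate $d+1$. So $Tg$ is also a polynomial of degree at most $n$. Each value of $Tg$ is an average of values of $g$, which gives (a).

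If $g$ is a ridge unit with direction $w$, then $\Phi_g$ is invariant under the orthogonal maps fixing $(w,0,0)$. Hence $Tg(x)=Tg(\langle w,x\rangle w)$, which gives (b).

If $u,v\in S$ form an angle $\theta$, then (1) gives $|f(u')-f(v')|\le\sqrt d\,\theta$. Thus $\|Tf-f\|$ is at most $\sqrt d$ times the mean angle under the kernel. Put $a=\pi/m\le\pi/2$. We have $|J|\le\min(1,a/\theta)$ on $[0,\pi]$, while $J\ge2/\pi$ and $\sin\theta\ge2\theta/\pi$ on $[0,a]$. The mean angle is therefore

$$\frac{\int_0^\pi\theta\,J^{2q}\sin^{q-1}\theta\,d\theta}{\int_0^\pi J^{2q}\sin^{q-1}\theta\,d\theta}
\le\frac{a^{q+1}\left(\frac1{q+1}+\frac1{q-1}\right)}{(2/\pi)^{3q-1}\,a^q/q}\le\frac{5\cdot4^q}{m}\le\frac{\epsilon}{\sqrt d},$$

where we used $q\ge3$ and $(\pi/2)^3<4$. This gives (c). ∎

### 5.2 Shallow networks have low rank

**Lemma 2.** *Let $f\in W$ and $g\in\mathcal R_N$ satisfy $\|f-g\|\le\epsilon$, where $0<\epsilon\le1$. Let $X$ be a set of $M$ points whose differences lie in $B$, and let $F=[f(x-y)]_{x,y\in X}$. Then there are an integer $R\le\min(M,\,40^dN/\epsilon)$ and an orthonormal basis $v_1,\dots,v_M$ of $\mathbb R^X$ such that*

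$$\sum_{i>R}|Fv_i|^2\le4\epsilon^2M^2. \tag{2}$$

*Proof.* Let $G=[Tg(x-y)]_{x,y\in X}$, and let $R$ be its rank. By Lemma 1(b),

$$Tg(x-y)=\sum_{i=1}^NP_i\big(\langle w_i,x\rangle-\langle w_i,y\rangle\big)$$

with polynomials $P_i$ of degree at most $n$. Every column of $G$ therefore lies in the span of the vectors $(\langle w_i,x\rangle^j)_{x\in X}$, where $1\le i\le N$ and $0\le j\le n$. So $R\le N(n+1)\le40^dN/\epsilon$.

Also $\|f-Tg\|\le\|f-Tf\|+\|T(f-g)\|\le2\epsilon$, so $F-G$ has Frobenius norm at most $2\epsilon M$. Choose the basis so that its last $M-R$ vectors lie in the kernel of $G$. On these vectors $F$ agrees with $F-G$, and (2) follows. ∎

### 5.3 A small tree can have high rank

Let $d=2^l\ge4$ and $r\ge2$. If $r\ge12$, let $p$ be the largest prime not exceeding $r/4$. It is odd, and $p>r/8$ by Bertrand's postulate. If $r<12$, let $p=1$. In both cases $r/12<p\le r$.

Let $K$ be a positive integer, which will only serve to absorb constants, and put $\delta=1/(Kp\sqrt d)$. For $p>1$ let

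$$A=\{K\delta a:\ a\in\mathbb Z,\ |a|<p,\ a\text{ is a square modulo }p\},$$

where $0$ counts as a square. For $p=1$ let $A=(-\infty,0]$. The target is

$$f(x)=\Big|\,\delta-\sum_{j=1}^d\operatorname{dist}(x_j,A)\Big|_+ . \tag{3}$$

It satisfies (1) and $0\le f\le\delta$, so $f\in W$.

**The deep network computes $f$.** For $p>1$ the set $A$ has $p$ points. Then $\operatorname{dist}(t,A)$ is piecewise linear with $2p-1$ breakpoints, and so is a sum of $2p$ ramps. For $p=1$ it is the single ramp $|t|_+$. In either case a bottom node can output $\operatorname{dist}(u,A)+\operatorname{dist}(v,A)$ with at most $r$ ramps. Each intermediate node adds its nonnegative inputs using the ramp $|u+v|_+$. The root applies $|\delta-u-v|_+$.

**The matrix of $f$ has no small singular values.** Take

$$X=\{0,\delta,\dots,(Kp-1)\delta\}^d,\qquad M=(Kp)^d.$$

Differences of points of $X$ lie in $B$. A multiple of $\delta$ either belongs to $A$ or is at distance at least $\delta$ from it. Hence $f(x-y)=\delta\prod_j\mathbf 1_A(x_j-y_j)$ for $x,y\in X$, that is,

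$$F=\delta\,Q^{\otimes d},\qquad Q=\big[\mathbf 1_A(\delta(a-b))\big]_{0\le a,b<Kp}.$$

We claim that all singular values of $Q$ are at least $\sqrt p/5$.

For $p=1$, $Q$ is the triangular matrix of ones. Its inverse is the identity minus a shift and has norm at most $2$, which proves the claim.

For $p>1$, group the indices by their residue modulo $K$. Then $Q$ becomes block diagonal. Each block is the $p\times p$ circulant matrix that records whether a difference is a square modulo $p$. Its singular values are the moduli of its eigenvalues

$$\frac{1+\gamma_k}2,\qquad \gamma_k=\sum_{t\bmod p}e^{2\pi ikt^2/p},\qquad 0\le k<p.$$

Here $\gamma_0=p$. For $k\ne0$, the substitution $(u,v)=(s-t,s+t)$ gives $|\gamma_k|^2=\sum_{u,v}e^{2\pi ikuv/p}=p$. The claim follows because $(\sqrt p-1)/2\ge\sqrt p/5$ for $p\ge3$.

Singular values multiply under tensor products. So every unit vector $v$ satisfies

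$$|Fv|\ge\delta\Big(\frac{\sqrt p}5\Big)^d=4\epsilon\sqrt M,\qquad\text{where}\quad\epsilon=\frac{c_d}{p},\quad c_d=\frac1{4\sqrt d\,K\,(5\sqrt K)^d}. \tag{4}$$

**Comparing the ranks.** Suppose $g\in\mathcal R_N$ and $\|f-g\|\le c_d/r$, so that $\|f-g\|\le\epsilon$. By (2) and (4),

$$(M-R)\cdot16\epsilon^2M\le4\epsilon^2M^2 .$$

Thus $R\ge M/2$, and

$$N\ge\frac{\epsilon M}{2\cdot40^d}=\frac{K^{d/2-1}}{8\sqrt d\;200^d}\;p^{d-1}. \tag{5}$$

Since $d/2-1\ge d/4$ and $p>r/12$, the right side is at least $r^{d-1}$ once $K$ is a large enough absolute constant. We fix $K=10^{16}$, which suffices.

### 5.4 From units to VC-dimension

As in [1], the upper bounds come from counting operations. We use the following theorem of Goldberg and Jerrum [17, Theorem 8.4]: *a class of classifiers with $P$ real parameters, evaluated by an algorithm that performs at most $t$ arithmetic operations and comparisons, has VC-dimension $O(Pt)$.*

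The deep network has $P=4(d-1)r$. A shallow network of $N$ ramps has $P=(d+2)N$. In both cases $t=O(P)$.

For a lower bound, take $0=t_0<t_1<\dots<t_N\le1$. The matrix $[\,|t_i-t_{j-1}|_+]_{1\le i,j\le N}$ is triangular with positive diagonal. So $N$ ramps can take any prescribed values at the $N$ points $(t_i,0,\dots,0)$, and these points are shattered.

This completes the proof of the following result.

**Theorem 1.** *For every $d=2^l\ge4$ there is $c_d>0$ with the following property. For every $r\ge2$ there is a function $f$ with $\|f\|_{1,\infty}\le1$ that the binary tree network with $r$ ramps per node computes exactly, with constituent functions satisfying (1), and:*

1. *Every shallow network of $N$ ridge units that approximates $f$ on $B$ within $c_d/r$ has*
$$N\ \ge\ r^{d-1}\ \ge\ N_0:=\frac{r^{d-1}}{(d-1)^{(d-1)/2}}.$$

2. *The deep architecture has VC-dimension $O((d-1)^2r^2)$. The shallow architecture with $N$ ramps has VC-dimension at least $N$ and at most $O((d+2)^2N^2)$. In particular, if it can approximate $f$ within $c_d/r$, its VC-dimension is at least $r^{d-1}$.*

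Substituting $N=N_0$ in the shallow upper bound gives the expression $O\big((d+2)^2r^{2(d-1)}/(d-1)^{d-1}\big)$ of [1]. The lower bound in part 2 shows that the VC-dimension itself is exponential, and not just the estimate for it.

## 6 Remarks

- The omitted cases have no content. For $d=2$ the two architectures coincide, and for $r=1$ we have $N_0\le1$.

- Taking $r=\lfloor c_d/\epsilon\rfloor$ shows that shallow ramp networks need VC-dimension at least of order $\epsilon^{-(d-1)}$ to reach accuracy $\epsilon$ on all compositional functions in $W$. This is the growth announced in Theorem 4 of [1].

- Theorem 5 of [1] does not tie the accuracy to $r$. Its sketch uses the accuracy $C\sqrt{d-1}/r$, with an unspecified $C$ independent of $f$ and $r$. Our accuracy has this form, with $C$ depending on $d$.

- The constant $c_d$ in (4) is exponentially small in $d$. Appendix B obtains the bound $N_0$ at accuracy $c/r$ with $c$ absolute. We do not claim it at accuracy $c\sqrt{d-1}/r$.

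- The sketch in [1] refers to both maximum and mean-square error. Appendix A covers the latter. Appendix C compares the two architectures on the whole compositional class and shows that the exponent $d-1$ is sharp.

## Appendices

### A Mean-square error

**Proposition 1.** *With a smaller $c_d$, Theorem 1 also holds for the error in $L_2(B)$.*

*Proof.* Keep $f$, $X$ and $\epsilon$ from Section 5.3, and put $e=T(f-g)$. The map $u\mapsto u'$ carries the uniform measure on $S$ to the uniform measure on $B$. By rotation invariance in the last two coordinates, $\Phi_h(v)=Th(v')$ for all $v\in S$ and $h\in C(B)$. Jensen's inequality therefore gives $\|e\|_2\le\|f-g\|_2$.

Let $\rho=\epsilon/(2d)<\delta$. For distinct $z\in X-X$, the cubes $z+[0,\rho]^d$ are disjoint and lie in $B$. Each $z$ equals $x-y$ for at most $M$ pairs. Averaging over $t\in[0,\rho]^d$, we find a shift $t$ with

$$\sum_{x,y\in X}e(x-y+t)^2\le M\rho^{-d}\,\|f-g\|_2^2 .$$

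The right side is at most $(\epsilon M/2)^2$ whenever $\|f-g\|_2\le\frac\epsilon2\sqrt{M\rho^d}$. The factor $M\rho^d=(Kc_d/(2d))^d$ depends only on $d$.

Now use $G=[Tg(x-y+t)]$ in the proof of Lemma 2. The rank bound is unchanged. We have

$$f(z)-Tg(z+t)=\big(f(z)-f(z+t)\big)+(f-Tf)(z+t)+e(z+t),$$

so $F-G$ has Frobenius norm at most $(\frac12+1+\frac12)\epsilon M$. Thus (2) holds, and (5) follows as before. ∎

### B An accuracy independent of the dimension

**Proposition 2.** *Theorem 1 holds with an absolute constant $c$ in place of $c_d$ if its lower bounds $r^{d-1}$ are replaced by $N_0$.*

*Proof.* On the grid, (3) is a conjunction of $d$ bits. We replace it by their parity.

Let $p$ be an odd prime, and define $\delta$, $A$, $X$ and $Q$ as in Section 5.3 with $K=1$. Let $b$ interpolate the values of $\delta(1-\mathbf 1_A)$ linearly between the points $\delta a$, $|a|<p$, and be constant beyond them. It is a sum of $2p$ ramps, one of which is constant. Let $\tau(t)=\operatorname{dist}(t,2\delta\mathbb Z)$, which is a sum of four ramps on $[0,4\delta]$.

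Let the bottom nodes compute $b(u)+b(v)$, the intermediate nodes $\tau(u+v)$, and the root $\delta/2-\tau(u+v)$. Each node satisfies (1) and uses at most $4p$ ramps. The output $f$ lies in $W$, and its matrix is

$$F=\tfrac\delta2H^{\otimes d},\qquad H_{ab}=2Q_{ab}-1\in\{\pm1\}.$$

The circulant $H$ has eigenvalues $1$ and $1+\gamma_k$ for $k\ne0$, so its norm is at most $2\sqrt p$. Hence $|Fv|^2\le\frac{\delta^2}4\,4^dM$ for unit vectors $v$. If $g\in\mathcal R_N$ is within $\epsilon=\delta/8$ of $f$, Lemma 2 gives

$$\frac{\delta^2M^2}4=\sum_i|Fv_i|^2\le R\,\frac{\delta^2}4\,4^dM+\frac{\delta^2M^2}{16}.$$

Therefore $R\ge M/(2\cdot4^d)$, and

$$N\ge\frac{p^{d-1}}{16\sqrt d\;160^d}\ge\Big(\frac pL\Big)^{d-1},\qquad L=10^4 .$$

Put $y=r/\sqrt{d-1}$, so that $N_0=y^{d-1}$. There are three cases.

- If $y\le1$, we need only $N\ge1$, and the target $|x_1|_+$ suffices.
- If $y>1$ and $d-1\ge64L^2$, choose a prime $p\in[Ly,2Ly]$. Then $4p\le r$, $N\ge N_0$, and $\epsilon=1/(8p\sqrt d)\ge1/(20Lr)$.
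- The finitely many remaining dimensions are covered by Theorem 1. ∎

For $r$ proportional to $d$, the regime discussed in [1], the deep network thus has VC-dimension $O(d^4)$. A shallow ramp network needs VC-dimension $d^{\Omega(d)}$ to match it within an error of order $1/d$.

### C The whole compositional class

Let $\mathcal C$ consist of the functions in $W$ that are binary tree compositions of functions on $\mathbb R^2$ satisfying (1). In this appendix the nodes of the deep network may use general ridge units.

**Proposition 3.** *For $0<\epsilon\le1$, every $f\in\mathcal C$ is approximated within $\epsilon$ by a deep network with $O(d^{3/2}/\epsilon)$ ridge units per node. For fixed $d=2^l\ge4$ and $\epsilon\to0$, the least $N$ such that $\mathcal R_N$ approximates every $f\in\mathcal C$ within $\epsilon$ has exact order $\epsilon^{-(d-1)}$.*

*Proof.* A polynomial of degree at most $n$ in $k$ variables is a sum of $(n+1)^{k-1}$ ridge polynomials. To see this, expand $(x_1+j_2x_2+\dots+j_kx_k)^s$ for $s\le n$ and $0\le j_i\le n$. Inverting a tensor product of Vandermonde matrices then recovers every monomial of degree $s$.

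With Lemma 1(c), this gives the shallow upper bound. The shallow lower bound is Theorem 1 with $r=\lfloor c_d/\epsilon\rfloor$.

For the deep network, (1) shows that the input pair of each node stays within distance $\sqrt d$ of its value at $x=0$. Apply Lemma 1 in two variables, rescaled to the disc of radius $\sqrt d+1$ about that value. It approximates the node within $\epsilon/(d-1)$ by a polynomial of degree $O(d^{3/2}/\epsilon)$, which is a sum of $O(d^{3/2}/\epsilon)$ ridge units.

By (1) and induction up the tree, the error at each node is at most the sum of the approximation errors in its subtree. That sum never exceeds $\epsilon\le1$, so the perturbed inputs remain inside the discs, and the error at the root is at most $\epsilon$. ∎
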